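# Approximate Belief Identification in Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much anonymous belief data can conceal. There are $d$ states. For each of at most $M$ events, each containing at most $k<d$ states, a survey reports the population distribution of Bayesian posteriors. We take the worst case over finitely supported distributions of full-support priors, with no bound on population size. Under the best survey, the distribution of the expected utility of a $[0,1]$-valued act is determined up to a Wasserstein error of exact order $1/(1+L)$, for an explicit index $L$. When $k\le d/2$, this index is of order $(k/d)\min\{k,\log(1+M)\}$. The error in the average prior falls exponentially in $L$, and no faster. The lower bounds hold whatever graph the events induce, including the graphs that give generic identification. (JEL: C83, D01, D83)

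## 1 Introduction

People who disagree about probabilities also disagree about the value of an insurance contract, a treatment or a reform. An analyst who wants to know how a proposal will be received needs the distribution of these valuations. Often a good approximation is enough.

Chambers, Masatlioglu and Muñiz-Langle (2026), henceforth CMM, consider an analyst who sees the distribution of posteriors on each event in a family, with no links between one person's answers. Their Theorem 1 shows that some population is unidentified unless the whole state space is observed. Their Theorem 2 shows that, for a fixed number $n\ge2$ of agents, identification is generic exactly when the graph induced by the events is nonseparable. For generic identification, then, one cycle of binary questions is as good as all proper events together.

These results do not say how far apart two populations with the same data can be. That distance matters even when identification is generic, because it limits every inference rule that responds continuously to the data (Corollary 1). We determine the smallest worst-case distance that a survey with a given budget can guarantee. For $M$ events of at most $k$ out of $d$ states, it is governed by

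$$
L=\min\left\{\frac{k^2}{d},\ \frac{k}{d-k}\,\ln\Bigl(1+M\,\frac{d-k}{d}\Bigr)\right\}. \tag{1}
$$

Our first result is a lower bound. Every such survey confuses two finite populations whose valuations of a bet on one state are at Wasserstein distance at least of order $1/(1+L)$. When $L$ is small the failure is nearly total. Almost everyone in one population is almost sure of a state that everyone in the other almost rules out. This happens, for instance, for every survey with polynomially many events of size $o(d/\log d)$.

Our second result is an explicit survey that attains the order $1/(1+L)$ for all acts at once. Its key property is that it determines the first order-$L$ moments of every valuation with exponentially small error. The two results also show that the best possible error in the average prior is exponential in $L$.

Finally, we show that the positive result does not extend from valuations to whole priors. If every event omits a fixed fraction of the states, two populations with the same data can remain a constant distance apart as $d$ grows.

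The threshold $k\approx\sqrt d$ for recovering *averages* is known from approximate inclusion–exclusion (Linial and Nisan, 1990) and from random utility (Chierichetti et al., 2024). Our main contribution is the sharp rate for *distributions*, jointly in the size and the number of events, for every $k<d$ and every $M$. Section 6 discusses related work and the sources of our techniques.

## 2 The model

Let $X$ be a set of $d\ge3$ states, and let $\Delta_{++}(X)$ be the set of full-support priors. A *population* is a finitely supported distribution $\pi$ on $\Delta_{++}(X)$. It is an *$n$-agent distribution* if its masses are multiples of $1/n$.

Fix integers $2\le k\le d-1$ and $M\ge1$. A *$(k,M)$-survey* is a family $\Sigma$ of at most $M$ nonempty events, each with at most $k$ states. Two populations are *equivalent* if they induce the same distribution of $p(\cdot|E)$ for every $E\in\Sigma$.

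An *act* is a function $f:X\to[0,1]$, measured in utility. Write $\pi_f$ for the distribution under $\pi$ of the valuation $p\cdot f=\sum_xp(x)f(x)$. For distributions on $[0,1]$, the Wasserstein distance $W(\mu,\mu')$ is the supremum of $\int\phi\,d(\mu-\mu')$ over 1-Lipschitz $\phi$. Define

$$
D(\Sigma)=\sup W(\pi_f,\pi'_f),\qquad A(\Sigma)=\sup\Bigl|\int p\cdot f\;d(\pi-\pi')\Bigr|,
$$

where both suprema are over acts $f$ and equivalent populations $\pi,\pi'$. Thus $A(\Sigma)$ is the worst total variation distance between average priors, and $A(\Sigma)\le D(\Sigma)\le1$.

Throughout, $\rho=k/d$ and $L$ is given by (1). The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

**Example 1.** Let $d\ge4$ and let $\Sigma$ consist of all binary events, so the induced graph is complete. Fix a state $x^*$ and a small $\eta>0$. For $S\subseteq X\setminus\{x^*\}$, let $q_S$ be the prior proportional to $1$ at $x^*$, to $1/\eta$ on $S$, and to $\eta$ elsewhere. As $\eta\to0$, $q_S(x^*)$ tends to $1$ if $S=\varnothing$ and to $0$ otherwise.

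Define two distributions of $q_S$. Under $\pi$, with probability $1-4/d$ we take $S=\varnothing$, and otherwise we draw $S$ uniformly from all subsets of $X\setminus\{x^*\}$. Under $\pi'$, each of the $d-1$ singletons and the set $X\setminus\{x^*\}$ has probability $1/d$.

In both cases a given state other than $x^*$ lies in $S$ with probability $2/d$, and a given pair of such states does so with probability $1/d$. Hence $\pi$ and $\pi'$ are equivalent. With $100$ states, at least 96% of the first population is almost sure of $x^*$, while the entire second population almost rules it out.

## 3 Non-identification

Larger events defeat Example 1. The following theorem limits how much they can achieve.

**Theorem 1.** *Every $(k,M)$-survey $\Sigma$ satisfies*

1. $D(\Sigma)\ge c/(1+L)$;
2. $A(\Sigma)\ge e^{-C(1+L)}$;
3. $A(\Sigma)\ge1-CL$.

*These bounds hold even if the suprema are restricted to indicators of single states and to $n$-agent distributions, with $n$ unrestricted.*

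CMM prove their Theorem 1 by splitting the subsets of $X$ according to parity. We also split by parity, with two changes. We work inside a set of states that the survey covers poorly, and we make the subsets small. One lemma supplies each change.

**Lemma 3.1.** *There are $Y\subseteq X$ and an integer $1\le t<|Y|$ such that $|E\cap Y|\le t$ for all $E\in\Sigma$, and $t^2/|Y|\le CL$.*

**Proof.** The pair $(Y,t)=(X,k)$ has ratio $k^2/d$. So it suffices to find a pair with ratio at most $C\Lambda$, where $\Lambda$ is the second term in (1).

*Case 1: $\rho\le1/12$.* Let $t=\lceil\log_2(2M)\rceil$, so that $\rho t\le C\Lambda$. If $t\ge k$, then $k^2/d\le\rho t$ and the pair $(X,k)$ works.

Otherwise let $m=\lfloor t/(6\rho)\rfloor$. Then $2t\le m\le d$ and $t^2/m\le12\rho t$. For a uniformly random $m$-subset $Y$ and any $E\in\Sigma$,

$$
\Pr(|E\cap Y|\ge t)\le\binom mt\rho^t\le(e/6)^t<\frac1{2M}.
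$$

A union bound gives the required $Y$.

*Case 2: $\rho>1/12$.* Let $\lambda=\Lambda/\rho$, and note that $\lambda\ge\ln2$. Draw $\lceil\lambda\rceil$ states independently and uniformly. The expected number of events containing all of them is at most

$$
Me^{-(1-\rho)\lambda}=\frac{M}{1+M(1-\rho)}\le\lambda,
$$

where we used $y/(1+y)\le\ln(1+y)$. Fix a draw with at most $\lambda$ such events, and add one state outside each of them. If necessary, add another state so that the resulting set $Y$ has at least two elements. No event contains $Y$, and $|Y|\le2\lambda+2\le60\Lambda$. Take $t=|Y|-1$. $\square$

We will use the divided-difference identity. For nodes $s_0<\dots<s_j$, let $a(s_i)=\prod_{i'\ne i}|s_i-s_{i'}|^{-1}$. Then

$$
\sum_{i=0}^j(-1)^i a(s_i)Q(s_i)=0\quad\text{for every polynomial }Q\text{ of degree less than }j. \tag{2}
$$

We will also use the following, valid for $1\le i\le r$:

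$$
\prod_{0\le j\le r,\ j\ne i}|i^2-j^2|=\frac{(r+i)!\,(r-i)!}{2}\ge\frac{(r!)^2}{2}. \tag{3}
$$

**Lemma 3.2.** *Let $0\le t<m$ be integers and let $h=1+\lfloor t^2/m\rfloor$. There is a random variable $N$ on $\{0,\dots,m\}$, with rational probabilities, such that*

$$
\mathbb E[(-1)^NQ(N)]=0\ \text{ whenever }\deg Q\le t,\qquad \mathbb EN\le16h,\qquad \Pr(N=0)\ge e^{-Ch}.
$$

**Proof.** The first condition says that $\mathbb E z^N$ has a zero of order at least $t+1$ at $z=-1$. Let $r=\lfloor t/h\rfloor$. If $r\le1$, then $t+1\le2h$, and the number of heads in $t+1$ fair tosses has all three properties.

Suppose $r\ge2$. We adapt the nodes of Špalek (2008) so that their parities alternate. Take the $r+3$ nodes

$$
0,1,2,3,4,9,16,\dots,r^2,
$$

and let $N_0$ equal node $s$ with probability proportional to $a(s)$. By (2), $\mathbb Ez^{N_0}$ has a zero of order at least $r+2$ at $-1$.

We have $a(0)=1/(6(r!)^2)$, so (3) gives

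$$
\frac{a(i^2)}{a(0)}\le\frac{12}{(i^2-2)(i^2-3)}.
$$

The right side is $6$ for $i=1,2$ and is at most $24/i^4$ for $i\ge3$. For $s=2,3$,

$$
\frac{a(s)}{a(0)}=\frac6s\prod_{j=1}^r|1-s/j^2|^{-1}\le C,
$$

because the infinite product converges. Hence $\Pr(N_0=0)\ge c$ and $\mathbb EN_0\le4+\sum_{i\ge3}24/i^2\le16$.

Let $N$ be the sum of $h$ independent copies of $N_0$. Then $N\le hr^2\le t^2/h<m$, and the zero at $-1$ has order at least $h(r+2)>t$. The other two properties follow from those of $N_0$. $\square$

**Proof of Theorem 1.** Take $Y$ and $t$ from Lemma 3.1. Put $m=|Y|$, fix $x^*\in Y$, and let $f$ be the indicator of $x^*$. All masses below are rational, so each pair of populations consists of $n$-agent distributions for a common $n$.

*Step 1: Two equivalent populations.* Apply Lemma 3.2 to $(t-1,m-1)$. The resulting $h$ is at most $1+t^2/m\le1+CL$. Draw $N$, and then a uniformly random $N$-subset of $Y\setminus\{x^*\}$. Add $x^*$ if an independent fair coin shows heads, and call the result $S$.

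For every $F\subseteq Y$ with $|F|\le t$,

$$
\mathbb E\bigl[(-1)^{|S|}\mathbf 1\{F\subseteq S\}\bigr]=0.
$$

If $x^*\notin F$, this follows by averaging over the coin. If $x^*\in F$, the expectation is a multiple of $\mathbb E[(-1)^N\binom N{|F|-1}]$, which is zero.

Every function of $S\cap E$, for $E\in\Sigma$, is a linear combination of these indicators. So each parity of $|S|$ has probability $1/2$, and $S\cap E$ is independent of the parity.

Fix $\omega,\eta>0$. Let $p_S$ be the prior proportional to the following weights. The state $x^*$ has weight $\omega$ if it is in $S$ and $\eta^2$ if not. Every other state has weight $1$ if it is in $S$ and $\eta$ if not.

Let $\pi$ and $\pi'$ be the distributions of $p_S$ given that $|S|$ is odd and even, respectively. They are equivalent, because $p_S(\cdot|E)$ depends only on $S\cap E$.

As $\eta\to0$, the distributions $\pi_f$ and $\pi'_f$ converge to

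$$
\mu=\tfrac12\delta_0+\sum_{s\text{ even}}\Pr(N=s)\,\delta_{\omega/(\omega+s)},\qquad
\mu'=\tfrac12\delta_0+\sum_{s\text{ odd}}\Pr(N=s)\,\delta_{\omega/(\omega+s)}.
$$

*Step 2: Parts 1 and 2.* Set $\omega=h$. By Markov's inequality, $N$ is even and at most $64h$ with probability at least $1/4$. For even $s\le64h$, the distance from $h/(h+s)$ to the support of $\mu'$ is at least

$$
\frac{h}{(h+s)(h+s+1)}\ge\frac1{65\cdot66\,h}.
$$

The distance to that support is a 1-Lipschitz function, so $W(\mu,\mu')\ge c/h$. This proves part 1.

If instead $\omega\to0$, the difference between the means of $\mu$ and $\mu'$ tends to $\Pr(N=0)\ge e^{-Ch}$. This proves part 2.

*Step 3: Part 3.* We show that $A(\Sigma)\ge1-28t^2/m$. Let $v=\lfloor(m-1)/t^2\rfloor$. If $v<2$, then $m\le2t^2$ and the claim is vacuous.

Otherwise $v\ge m/(4t^2)$. Take the $t+2$ nodes $0,1,v,4v,\dots,t^2v$. Let $\alpha$ be the distribution proportional to $a(\cdot)$ on $s_0,s_2,\dots$, and let $\alpha'$ be the one proportional to $a(\cdot)$ on $s_1,s_3,\dots$. By (2), they have the same first $t$ moments. By (3),

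$$
\frac{a(vi^2)}{a(0)}\le\frac2{vi^2-1}\le\frac4{vi^2}.
$$

Hence $\alpha(0)\ge1-7/v$, while $\alpha'(0)=0$.

Draw a size from $\alpha$ or from $\alpha'$, and then a uniformly random $S\subseteq Y\setminus\{x^*\}$ of that size. For $|F|\le t$, the probability that $F\subseteq S$ is the same in both cases. With $q_S$ as in Example 1, the two distributions of $q_S$ are therefore equivalent. As $\eta\to0$, their average probabilities of $x^*$ tend to $\alpha(0)$ and $0$. $\square$

The lower bound cannot be avoided by setting aside a non-generic set of populations.

**Corollary 1.** *For every $(k,M)$-survey there are an integer $n$ and an act $f$ with the following property. Any rule that estimates $\pi_f$, and is weakly continuous in the data, has Wasserstein error at least $c/(1+L)$ on a nonempty open set of $n$-agent distributions.*

**Proof.** Take the equivalent pair from part 1 of Theorem 1. The rule gives the same estimate for both, so at one of them it errs by at least half the distance between their valuation distributions. Its error is continuous in $\pi$, so it exceeds a third of that distance on a neighborhood. $\square$

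When the induced graph is nonseparable, this open set contains identified distributions, by Theorem 2 of CMM.

## 4 Approximate identification of valuations

We now show that the rates in parts 1 and 2 of Theorem 1 are attained.

**Theorem 2.** *For all $2\le k\le d-1$ and $M\ge1$, there is a $(k,M)$-survey $\Sigma$ with*

$$
D(\Sigma)\le\frac C{1+L}\qquad\text{and}\qquad A(\Sigma)\le Ce^{-cL}.
$$

Theorems 1 and 2 have the following consequences.

- For $k\le d/2$, the index $L$ is within a factor of two of $(k/d)\min\{k,\ln(1+M)\}$. To achieve $D(\Sigma)\le\varepsilon$ for small $\varepsilon$, it is therefore necessary and sufficient, up to constant factors, that $k\ge\sqrt{d/\varepsilon}$ and $\ln M\ge d/(k\varepsilon)$. For the average prior, $1/\varepsilon$ is replaced by $\ln(1/\varepsilon)$.
- If all events of size at most $k$ are observed, then $D(\Sigma)$ has order $\min\{1,d/k^2\}$. In particular, when all proper events are observed, the non-identification found by CMM has exact order $1/d$.

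The proof needs a polynomial that detects the empty set and uses few sets of variables. We build it from walks on an expander.

For each perfect square $b>1$ there is an explicit 8-regular multigraph on $[b]=\{1,\dots,b\}$ whose second largest adjacency eigenvalue is at most $5\sqrt2$ (Gabber and Galil, 1981; see Hoory, Linial and Wigderson, 2006, Theorem 8.2). Let $G$ be the twelfth power of its lazy random walk matrix, and let $u=b^{-1/2}(1,\dots,1)^\top$. Since $(\frac12+\frac{5\sqrt2}{16})^{12}<\frac12$,

$$
Gu=u,\qquad 0\preceq G\preceq\tfrac12(I+uu^\top). \tag{4}
$$

Each row of $G$ has at most $9^{12}$ nonzero entries. A *walk* is a sequence in $[b]$ whose consecutive terms $i,j$ satisfy $G_{ij}>0$.

Fix an integer $1\le\ell\le b$, and put $R=\sqrt{b\ell}$. A subset of $[b]$ is *$j$-admissible* if it is the union of a set of at most $j$ elements and the vertices of a walk with $\lfloor16R\rfloor$ steps. We identify subsets of $[b]$ with their indicator vectors.

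**Lemma 4.1.** *There is a polynomial $P(y_1,\dots,y_b)$, each of whose monomials has all its variables in some $\ell$-admissible set, such that $P(\varnothing)=1$, $P(S)=0$ for $1\le|S|\le\ell$, and*

$$
|P(S)|\le(e/256)^\ell\,(\ell/|S|)^{3\ell}\qquad\text{for }|S|>\ell.
$$

**Proof.** Let $q=\lceil4\sqrt{b/\ell}\,\rceil$, and let $T_q$ be the Chebyshev polynomial of degree $q$. Put

$$
K(\lambda)=\frac{1-T_q(\lambda)}{q^2(1-\lambda)}.
$$

This is a polynomial of degree $q-1$. It satisfies $K(1)=1$, and $0\le K(\lambda)\le2/(q^2(1-\lambda))$ on $[0,1)$. With $Z=\operatorname{diag}(1-y_1,\dots,1-y_b)$, define

$$
P(y)=\prod_{i=1}^\ell\Bigl(1-\frac{y_1+\dots+y_b}{i}\Bigr)\cdot u^\top K(ZGZ)^{4\ell}u.
$$

The first factor has degree $\ell$. The second is a linear combination of the expressions $u^\top(ZGZ)^ju$ with $j\le4\ell(q-1)\le16R$. Expanding the matrix product shows that each monomial of such an expression has its variables on one walk with $j$ steps. Walks can be extended, so the claim about monomials follows.

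The values for $|S|\le\ell$ are immediate. Now let $y$ be the indicator of $S$, with $s=|S|>\ell$. By (4), the eigenvalues of $ZGZ$ are nonnegative and at most

$$
\tfrac12(1+\|Zu\|^2)=1-\frac{s}{2b}.
$$

So $\|K(ZGZ)\|\le4b/(q^2s)\le\ell/(4s)$. The first factor of $P$ has absolute value $\binom{s-1}\ell\le(es/\ell)^\ell$. Multiplying gives the bound. $\square$

Partition $X$ into nonempty *blocks* $B_1,\dots,B_b$, and write $B_J=\bigcup_{i\in J}B_i$.

**Proposition 1.** *Suppose that, for every $2\ell$-admissible $J$, some event of $\Sigma$ contains $B_J$. If $\pi$ and $\pi'$ are equivalent, then for every act $f$,*

$$
\Bigl|\int(p\cdot f)^j\,d(\pi-\pi')\Bigr|\le2\cdot16^{-\ell},\qquad j=1,\dots,\ell. \tag{5}
$$

*Consequently, $A(\Sigma)\le2\cdot16^{-\ell}$ and $D(\Sigma)\le20/\ell$.*

**Proof.** Fix a prior $p$, and let $\xi_1,\xi_2,\dots$ be independent draws from it. Almost surely every state is drawn infinitely often. Put $g(x_1,\dots,x_\ell)=f(x_1)\cdots f(x_j)$, so that $\mathbb E_p\,g(\xi_1,\dots,\xi_\ell)=(p\cdot f)^j$.

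*Step 1: A substitute for the first $\ell$ draws.* Let $U\subseteq[b]$ have between $1$ and $\ell$ elements. Let $\xi^U$ list the first $\ell$ draws that fall in $B_U$, and let $\tau_U$ be the time of the last of them. Call $U$ *full* if $\xi^U$ meets $B_i$ for every $i\in U$. Let $S_U$ be the set of $i\notin U$ such that $B_i$ is visited before $\tau_U$. Define

$$
\Gamma=\sum_{U\text{ full}}g(\xi^U)\,P(S_U).
$$

Exactly one full $U$ has $S_U=\varnothing$, namely the set of blocks met by $\xi_1,\dots,\xi_\ell$. It contributes $g(\xi_1,\dots,\xi_\ell)$. The sets with $1\le|S_U|\le\ell$ contribute zero.

Suppose $U$ is full and $|S_U|=s>\ell$. Then $U\cup S_U$ is the set of blocks visited by time $\tau_U$. So $U$ lies among the first $s+\ell$ blocks, in order of first appearance. The number of such $U$ is at most $\sum_{i\le\ell}\binom{s+\ell}i\le(2es/\ell)^\ell$. By Lemma 4.1,

$$
|\Gamma-g(\xi_1,\dots,\xi_\ell)|\le\Bigl(\frac{2e^2}{256}\Bigr)^{\ell}\sum_{s>\ell}\Bigl(\frac\ell s\Bigr)^{2\ell}\le16^{-\ell}\frac{\ell}{2\ell-1}\le16^{-\ell}.
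$$

*Step 2: The data determine the population mean of $\Gamma$.* Expand $P$ into monomials. This writes $\Gamma$ as a fixed linear combination of terms

$$
\mathbf 1\{U\text{ is full}\}\;g(\xi^U)\;\mathbf 1\{F\subseteq S_U\},
$$

where $F$ lies in an $\ell$-admissible set. By hypothesis, $B_{U\cup F}\subseteq E$ for some $E\in\Sigma$.

The term is determined by the subsequence of draws that fall in $E$. That subsequence consists of independent draws from $p(\cdot|E)$. So the expectation of the term is a function of $p(\cdot|E)$ alone. It follows that $\int\mathbb E_p\Gamma\,d\pi=\int\mathbb E_p\Gamma\,d\pi'$. Together with Step 1, this gives (5), and hence the bound on $A(\Sigma)$.

*Step 3: From moments to distributions.* Let $\phi$ be 1-Lipschitz on $[0,1]$. We may assume $\phi(0)=0$, and we extend $\phi$ by zero to $[-1,0]$. By Jackson's theorem (Rivlin, 1969, Theorem 1.4), some polynomial $Q$ of degree at most $\ell$ satisfies $|\phi-Q|\le6/\ell$ on $[-1,1]$.

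Then $|Q|\le7$ on $[-1,1]$, so its Chebyshev coefficients are at most $14$ in absolute value. The absolute values of the monomial coefficients of $T_i$ sum to at most $3^i$. Those of $Q$ therefore sum to at most $21\cdot3^\ell$. By (5),

$$
\Bigl|\int\phi\,d(\pi_f-\pi'_f)\Bigr|\le\frac{12}\ell+42\Bigl(\frac3{16}\Bigr)^\ell\le\frac{20}\ell.\qquad\square
$$

**Proof of Theorem 2.** Let $\ell=\lfloor c_0L\rfloor$, where $c_0$ is a sufficiently small absolute constant. If $\ell=0$, the theorem follows from $A\le D\le1$. Otherwise it suffices to construct a $(k,M)$-survey that satisfies the hypothesis of Proposition 1.

Note that $L\le\rho^2d$ and $L\le M$. A $2\ell$-admissible set has at most $2\ell+16R+1\le19R$ elements. The number of such sets is at most

$$
(eb/\ell)^{2\ell}\cdot b\cdot9^{12\cdot16R}\le e^{C_0R}
$$

for an absolute constant $C_0$. Here we used $\ln(ex)\le2\sqrt x$ and $b\le R^2$.

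In both cases below $b\le d$. We choose the blocks as equal as possible, so their sizes lie between $d/(2b)$ and $2d/b$.

**Case 1: $\rho\le7/8$.** Let $b=\lceil38\sqrt\ell/\rho\rceil^2$. Then $b\le39^2\ell/\rho^2\le39^2c_0d\le d$. Let $\Sigma$ consist of the sets $B_J$ with $J$ $2\ell$-admissible. Each has at most

$$
19R\cdot\frac{2d}{b}=38d\sqrt{\ell/b}\le k
$$

states. Since $M\ge L\ge2$, we have $L\le8\rho\ln(1+M)\le16\rho\ln M$. Hence $R\le39\ell/\rho\le624c_0\ln M$, and $|\Sigma|\le e^{C_0R}\le M$.

**Case 2: $\rho>7/8$.** Put $\theta=1-\rho$ and $b=\lceil38\sqrt\ell\,\rceil^2$. Then $b\le39^2c_0L\le L/12\le d$. Every $2\ell$-admissible set has at most $19R\le b/2$ elements.

Let $v=\lceil2\theta b\rceil$, which is at most $b/2$, and let $r=\lfloor b/(2v)\rfloor\ge b/(4v)$. Split $[b]$ into $r$ groups of at most $4v$ elements each. Let $\Sigma$ consist of the sets $X\setminus B_V$, where $V$ is a $v$-subset of one group.

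Each event omits at least $vd/(2b)\ge d-k$ states. The complement of a $2\ell$-admissible set $J$ has at least $b/2\ge rv$ elements, so it contains $v$ elements of one group. Thus some event contains $B_J$.

Finally, $|\Sigma|\le\frac b{2v}16^v$. If $v=1$, this is $8b\le L\le M$. If $v\ge2$, then $2\theta b\le v\le4\theta b$, and

$$
256\le16^v\le e^{12\theta b}\le e^{\theta L}\le1+M\theta.
$$

So $M\theta\ge1$, and $|\Sigma|\le\frac1{4\theta}\cdot2M\theta\le M$. $\square$

## 5 (Non-)Identification of whole priors

Theorem 2 recovers the distribution of each valuation approximately, even from events that contain a vanishing fraction of the states. The distribution of whole priors cannot be recovered from such events, however many are observed.

**Theorem 3.** *Let $0<\theta<1$ and $d>8/\theta$, and suppose that every event of $\Sigma$ has at most $(1-\theta)d$ states. For some $n$ there are equivalent $n$-agent distributions whose supports are at total variation distance at least $c(\theta)$, where $c(\theta)>0$ depends only on $\theta$.*

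**Proof.** Take a prime $q\ge2^{8/\theta}$, and let $j=\lfloor\theta d/2\rfloor$. Let $H$ be a uniformly random $j\times d$ matrix over $\mathbb F_q$. The probability that some nontrivial combination of its rows has at least $\theta d$ zeros is at most $q^j2^dq^{-\theta d}<1$. Fix an $H$ with no such combination.

For each $E\in\Sigma$, the columns outside $E$ then have rank $j$. Hence, for every $z\in\mathbb F_q^j$, a uniformly random solution of $Hv=z$ has a uniformly distributed restriction to $E$.

The number of vectors that differ from a constant vector in at most $\theta d/8$ coordinates is at most

$$
q\,2^dq^{\theta d/8}\le q^{1+\theta d/4}<q^j.
$$

Choose $z$ outside the image of these vectors under $H$.

Represent $\mathbb F_q$ by $\{0,\dots,q-1\}$, and let $p_v(x)$ be proportional to $2^{v_x}$. Let $\pi$ and $\pi'$ be the distributions of $p_v$ for uniformly random solutions of $Hv=z$ and $Hv=0$, respectively. They are equivalent.

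Let $Hv=z$ and $Hv'=0$. The ratio $p_v(x)/p_{v'}(x)$ is a constant times $2^{v_x-v'_x}$. It lies in $(2^{-1/2},2^{1/2})$ for at most one value of the integer $v_x-v'_x$. By the choice of $z$, it lies outside this interval at more than $\theta d/8$ states.

Both priors are at least $2^{-q}/d$ everywhere, so at those states they differ by at least $(\sqrt2-1)2^{-q}/d$. Their total variation distance is therefore at least $\theta2^{-q}/40$. $\square$

The restriction on event size is needed. Suppose all events of size $k$ are observed. The total variation distance between $p$ and $p(\cdot|E)$ is $1-p(E)$, whose average over these events is $1-k/d$. By the triangle inequality, equivalent populations can be coupled so that their priors are at expected distance at most $2(1-k/d)$. In this sense whole priors become approximately identified, as $d\to\infty$, if and only if $k/d\to1$.

## 6 Conclusion

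The induced graph decides whether identification is generic. The size and number of events decide how accurately the best survey describes every population. In the Luce interpretation offered by CMM, events are menus and $p\cdot f$ includes every choice probability from the grand menu. Our results then say how well anonymous data on smaller menus determine the distribution of that probability across consumers.

The closest work in choice theory is Chierichetti et al. (2024). They show that menus of size $\Theta(\sqrt d)$ are necessary and sufficient to predict the choice frequencies of a random utility model to constant accuracy. Choice frequencies are population averages. Proposition 1 concerns higher moments, and it uses the distributional data that distinguish the model of CMM.

Our bounds on averages parallel approximate inclusion–exclusion (Linial and Nisan, 1990; Kahn, Linial and Samorodnitsky, 1996) and the small-error approximation of OR (Buhrman et al., 1999). Those works are the source of the quantity $k^2/d$, of the near-total failure when it is small, and of the idea of multiplying a Chebyshev factor by one with roots at the first few integers. The preprint arXiv:2612.23797 obtains accuracy $\varepsilon$ in inclusion–exclusion from $\exp O(\sqrt{d\log(1/\varepsilon)})$ intersections, by sampling coefficients.

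For distributions, the scale $\sqrt{d/\varepsilon}$ is also the quantum query complexity of summing $d$ numbers to relative accuracy $\varepsilon$ (van Apeldoorn, Gribling and Nieuwboer, 2023). The lower bound there goes back to Paturi (1992) and Nayak and Wu (1999). Through the polynomial method, those results point to the rate $d/k^2$ when all events of size $k$ are observed. They do not constrain the number of events.

Several tools are borrowed. The random restriction in Lemma 3.1 is a folklore argument, described by Chattopadhyay, Dahiya and Lovett (2025). The use of walks in Lemma 4.1 is inspired by quantum search on graphs (Szegedy, 2004; Aaronson and Ambainis, 2005). The passage from moments to Wasserstein distance is standard; see Kong and Valiant (2017). Theorem 3 uses the coset construction of Ozarow and Wyner (1984).

We have not optimized constants. The populations in Theorem 1 may be large, and their priors lie near the boundary of the simplex. Theorem 2 continues to apply when the number of agents or the likelihood ratios are bounded, but we have not determined the sharp rates under those restrictions.
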